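# Covert Communication over Gaussian Noise with Memory When One Observer Starts Listening Early

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian noise with an invertible covariance matrix, the scaling constant of the square-root law is known to equal one when the receiver and the eavesdropper observe exactly the $n$ channel uses of the transmission. We ask what happens when the eavesdropper starts listening $\tau n$ samples before the receiver, and both stop when the transmission ends. We determine the constant for every $\tau\ge0$, for stationary noise whose spectral density is positive almost everywhere on finitely many bands and zero elsewhere. It depends only on the bands, through their equilibrium measure. Without a spectral gap it remains one. With a gap, it equals the square root of the occupied fraction of the spectrum at $\tau=1$, and it vanishes at an explicit finite threshold. Beyond the threshold, not even one bit can be sent when $n$ is large. If instead the receiver is ahead by a single sample, a gap yields a positive covert rate, which we compute.

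## I. Introduction

In covert communication, a sender tries to convey a message while an eavesdropper tests whether the channel carries anything but noise. Over $n$ uses of an additive white Gaussian noise (AWGN) channel, with a relative-entropy budget $\delta$, about $L\sqrt{n\delta}$ nats can be conveyed, with $L=1$ [1]–[3]. Bouette, Luzzi, and Wang [4] showed that $L=1$ for Gaussian noise with any invertible covariance matrix. Their later work [5] treats general memoryless noise.

In [4] the eavesdropper sees only the transmission block. With memoryless noise this is no restriction, but with memory, earlier samples help to predict the noise inside the block. We therefore ask how much a head start is worth, and whether a finite one can silence the sender.

We answer both questions for stationary Gaussian noise whose spectrum fills a finite union $E$ of bands, when the observers listen for $O(n)$ samples and stop at the end of the block. If the eavesdropper is $\tau n$ samples ahead of the receiver, then

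$$
L^2=(1-\tau)_+ +\frac12\int_E\big(1+\tau-|1-\tau|\,w(\theta)\big)_+\frac{d\theta}{2\pi},
\tag{1}
$$

where $x_+=\max\{x,0\}$ and $w$ is the density of the equilibrium measure of $E$. The shape of the spectrum on $E$ plays no role.

For example, take low-pass noise occupying half of the spectrum. Its covariance matrices are all invertible, so $L=1$ at $\tau=0$ by [4]. We find that $L=1/\sqrt2$ at $\tau=1$, that $L>0$ exactly when $\tau<3+2\sqrt2$, and that for $\tau>3+2\sqrt2$ no bit can be sent in long blocks. If the receiver is one sample ahead instead, the covert capacity is half a bit per channel use.

The closest earlier work that we know of is by Wang [6], who noted that with band-limited noise in continuous time the problem is sensitive to the interval that the eavesdropper observes. Longer observation intervals with white noise appear in [7], [8], and an eavesdropper with side information appears in [9]. Once our problem is reduced to parallel Gaussian channels, the coding argument is standard [2], [9], [10]. The difficulty is to find the gains of these channels, which are governed by the canonical correlations between adjacent blocks of noise. Classical results on prediction errors [11], [12] give the exponential order of the product of the gains, which suffices when the receiver is ahead. Formula (1) requires their limiting distribution, which to our knowledge is new.

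Section II sets up the model and the reduction. Section III treats a head start for the eavesdropper, and Section IV one for the receiver. Section V lists open questions.

## II. General Setup

The channel is

$$
Y_i=X_i+Z_i,\qquad i\in\mathbb Z,
$$

where $X_i=0$ unless $0\le i<n$. The noise is a real, zero-mean, stationary Gaussian process, independent of the message and the key, with

$$
\mathbb E[Z_jZ_0]=\int e^{\mathrm ij\theta}S(\theta)\,d\lambda,\qquad d\lambda=\frac{d\theta}{2\pi}.
$$

We identify a frequency $\theta$ with the point $e^{\mathrm i\theta}$ of the unit circle $\mathbb T$. The receiver observes $Y_{-k}^{n-1}=(Y_{-k},\dots,Y_{n-1})$ and the eavesdropper observes $Y_{-m}^{n-1}$. The spectrum and the integers $k,m\ge0$ are known to all parties.

**Standing assumptions.** The integers $k$ and $m$ may depend on $n$ and are $O(n)$. There is a set $E$, equal either to $\mathbb T$ or to a finite union of disjoint nondegenerate closed arcs, such that $S>0$ almost everywhere on $E$ and $S=0$ off $E$.

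As in [4], the message is uniform, and a secret key of unrestricted length selects the code. The output distribution, averaged over message and key, must satisfy

$$
\mathbb D\big(P_{Y_{-m}^{n-1}}\,\big\|\,P_{Z_{-m}^{n-1}}\big)\le\delta
\tag{2}
$$

for a fixed $\delta>0$. Let $K_n(\delta,\epsilon)$ be the largest $\ln|\mathcal M|$ over random codes with message set $\mathcal M$ that satisfy (2) and have average error probability at most $\epsilon$. Define

$$
L=\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac{K_n(\delta,\epsilon)}{\sqrt{n\delta}}.
$$

### A. The equilibrium density

The *equilibrium measure* $\nu$ is the probability measure on $E$ that maximizes $\iint\ln|z-\zeta|\,d\nu(z)\,d\nu(\zeta)$. The maximum is $\ln\operatorname{cap}E$, where $\operatorname{cap}E$ is the logarithmic capacity [13]. For our sets, $d\nu=w\,d\lambda$ with $w$ continuous on the interior $E^\circ$ of $E$ in $\mathbb T$.

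Write $\|\cdot\|_E$ for the supremum norm on $E$. Lukashov's extension of Bernstein's inequality and its sharpness, due to Totik (see [14, eqs. (10), (11)]), state that

$$
w(\theta)=\sup_{d,\,T}\frac{|T'(\theta)|}{d\,\|T\|_E},\qquad\theta\in E^\circ,
\tag{3}
$$

where $d\ge1$ and $T$ ranges over the nonzero real trigonometric polynomials of degree at most $d$.

If $E=\mathbb T$, then $w=1$. If $E=[-\pi B,\pi B]$ with $0<B<1$, then [12], [14]

$$
\operatorname{cap}E=c_B\triangleq\sin\frac{\pi B}2,\qquad
w(\theta)=\frac{\cos(\theta/2)}{\sqrt{c_B^2-\sin^2(\theta/2)}}\ge\frac1{c_B}.
\tag{4}
$$

By (3), shrinking $E$ can only increase $w$. Every $E\ne\mathbb T$ lies in a proper arc, so in this case $w_*\triangleq\inf_{E^\circ}w>1$ and $\operatorname{cap}E<1$. We then define

$$
\tau^*\triangleq\frac{w_*+1}{w_*-1}\in(1,\infty).
$$

### B. Reduction to parallel channels

Let $\boldsymbol\Sigma_j$ be the conditional covariance matrix of $Z_0^{n-1}$ given the $j$ preceding samples. It is positive definite, because $S>0$ on a set of positive measure. The *gains* $\gamma_1,\dots,\gamma_n$ are the eigenvalues of $\boldsymbol\Sigma_k^{-1}\boldsymbol\Sigma_m$.

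**Lemma 1.**

(a) If $m\ge k$ and $\frac1n\sum_i\gamma_i^2\to\ell^2$ with $\ell\ge0$, then $L=\ell$.

(b) If $\sqrt n\max_i\gamma_i\to0$ and $\epsilon<\frac12$, then $K_n(\delta,\epsilon)=0$ for all large $n$.

(c) If $k>m$ and $\frac1{2n(k-m)}\sum_i\ln\gamma_i\to\ell\in(0,\infty)$, then for $0<\epsilon<1$,

$$
\ell-o(1)\le\frac{K_n(\delta,\epsilon)}{n(k-m)}\le\frac{\ell}{1-\epsilon}+o(1).
$$

*Proof.* An observer with $j$ early samples can subtract the conditional mean of $Z_0^{n-1}$ from the block. This operation is invertible. It leaves the input plus $\mathcal N(0,\boldsymbol\Sigma_j)$ noise, together with early samples that are independent of both and can be discarded.

Choose an invertible $\mathbf A$ with $\mathbf A\boldsymbol\Sigma_m\mathbf A^{\mathsf T}=\mathbf I$ and $\mathbf A\boldsymbol\Sigma_k\mathbf A^{\mathsf T}=\operatorname{diag}(1/\gamma_i)$, and put $\tilde X=\mathbf AX_0^{n-1}$. The eavesdropper sees the $\tilde X_i$ in independent Gaussian noises of variance $1$, and the receiver sees them in independent Gaussian noises of variances $1/\gamma_i$. For $\rho\in[0,\infty)^n$ let

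$$
I(\rho)=\frac12\sum_i\ln(1+\gamma_i\rho_i).
$$

Consider a code satisfying (2), and let $\rho_i=\mathbb E[\tilde X_i^2]$. These moments are finite because the divergence is. Superadditivity of divergence from a product measure and the Gaussian maximum-entropy property give

$$
\delta\ge\frac12\sum_i\big(\rho_i-\ln(1+\rho_i)\big)\ge\frac14\sum_i\frac{\rho_i^2}{1+\rho_i}.
\tag{5}
$$

Thus $\rho_i\le1+4\delta$, so $\sum_i\rho_i^2=O(1)$ and $\sum_i\rho_i=O(\sqrt n)$. Given the key, the mutual information between the message and the receiver's output is at most $I(\rho)$. Fano's inequality yields

$$
(1-\epsilon)\ln|\mathcal M|-\ln2\le I(\rho).
\tag{6}
$$

Conversely, take any $\rho$ with $\sum_i\rho_i^2\le4\delta$, and draw all codeword entries independently with $\tilde X_i\sim\mathcal N(0,\rho_i)$. The divergence is $\frac12\sum_i(\rho_i-\ln(1+\rho_i))\le\delta$. The information density has mean $I(\rho)$ and variance

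$$
\sum_i\frac{\gamma_i\rho_i}{1+\gamma_i\rho_i}\le2I(\rho).
$$

Shannon's random-coding bound [15, Theorem 18.5] and Chebyshev's inequality then give

$$
K_n(\delta,\epsilon)\ge(1-o(1))\,I(\rho)\quad\text{whenever }I(\rho)\to\infty.
\tag{7}
$$

(a) Here $\gamma_i\le1$. By (5) and the Cauchy–Schwarz inequality, every covert code has

$$
I(\rho)\le\frac12\sum_i\gamma_i\rho_i\le\Big(\delta\sum_i\gamma_i^2(1+\rho_i)\Big)^{1/2}=(\ell+o(1))\sqrt{n\delta}.
$$

Hence $L\le\ell$ by (6). If $\ell>0$, the choice $\rho_i=2\sqrt\delta\,\gamma_i/(\sum_j\gamma_j^2)^{1/2}$ in (7) gives $L\ge\ell$.

(b) Here $I(\rho)\to0$ uniformly over covert codes. By Pinsker's inequality, decoding succeeds with probability at most $1/|\mathcal M|+\sqrt{I(\rho)/2}$. For large $n$ this rules out $|\mathcal M|\ge2$.

(c) The matrix $\boldsymbol\Sigma_m-\boldsymbol\Sigma_k$ is positive semidefinite with rank at most $k-m$. So every $\gamma_i\ge1$, and at most $k-m$ gains exceed $1$. Since $1+\gamma_i\rho_i\le\gamma_i(1+\rho_i)$, every covert code has $I(\rho)\le\frac12\sum_i\ln\gamma_i+O(\sqrt n)$. The choice $\rho_i=2\sqrt{\delta/n}$ gives $I(\rho)\ge\frac12\sum_i\ln\gamma_i-O((k-m)\ln n)$. The claim follows from (6) and (7). ∎

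## III. Head Start for the Eavesdropper

### A. The scaling constant

**Theorem 1.** Under the standing assumptions, suppose that $m\ge k$ and $(m-k)/n\to\tau$. Then $L$ is given by (1).

In particular, $L=1$ for every $\tau$ if $E=\mathbb T$. If $E\ne\mathbb T$, then $L>0$ exactly when $\tau<\tau^*$, and

$$
L=\sqrt{1-\tau}\quad\text{for }\tau\le1/\tau^*,\qquad\qquad L=\sqrt{\lambda(E)}\quad\text{for }\tau=1.
$$

For the low-pass spectrum in (4), the threshold is $\tau^*=(1+c_B)/(1-c_B)$. For $1/\tau^*\le\tau\le\tau^*$, integrating (4) gives

$$
L^2=(1-\tau)_++\frac{1+\tau}\pi\Big(\arcsin y-x\arcsin\frac y{c_B}\Big),
$$

where $x=|1-\tau|/(1+\tau)$ and $y=\sqrt{(c_B^2-x^2)/(1-x^2)}$.

The proof rests on a lemma that locates a block of noise samples in the time–frequency plane. Informally, at frequency $\theta$ the block carries the same information as an interval with the same center that is $w(\theta)$ times longer. We prove one inclusion with test functions and obtain the other by counting dimensions. Arguments of this kind were used by Landau for eigenvalue distributions [16] and by Simon for Christoffel–Darboux kernels [17].

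We work in the complex space $L^2(E,\lambda)$, with norm $\|\cdot\|$. The map $Z_j\mapsto\sqrt S\,e^{\mathrm ij\theta}$ preserves inner products. For integers $a\le b$, let

$$
\mathcal T_{a,b}=\operatorname{span}\{e^{\mathrm ij\theta}:a\le j<b\},
$$

and let $\Pi_{a,b}$ be the orthogonal projection onto $\sqrt S\,\mathcal T_{a,b}$. Its rank is $b-a$. For real $\alpha\le\beta$ define the open region

$$
R(\alpha,\beta)=\Big\{(\theta,s)\in E^\circ\times\mathbb R:\ \Big|s-\frac{\alpha+\beta}2\Big|<\frac{\beta-\alpha}2\,w(\theta)\Big\}.
$$

We write $|\cdot|$ for area with respect to $d\lambda\,ds$. Since $\int_Ew\,d\lambda=1$, we have $|R(\alpha,\beta)|=\beta-\alpha$.

Divide $\mathbb T$ into $N=\lceil n^{2/3}\rceil$ equal arcs. For each such arc $J\subset E$, with midpoint $\theta_J$, and each $t\in N\mathbb Z$, define the *packet*

$$
e_{J,t}(\theta)=\sqrt N\,\mathbf 1_J(\theta)\,e^{\mathrm it\theta}.
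$$

The packets are orthonormal. We say that $e_{J,t}$ is *located at* $(\theta_J,t/n)$. These locations lie on a grid whose cells have area $1/n$ and vanishing diameter.

**Lemma 2.** Let $a/n\to\alpha$ and $b/n\to\beta$. For every compact $F\subset R(\alpha,\beta)$,

$$
\sum_{(\theta_J,\,t/n)\in F}\|(1-\Pi_{a,b})e_{J,t}\|^2=o(n).
$$

*Proof.* By compactness, it suffices to treat a small closed rectangle $F$ around an arbitrary point $(\theta_0,s_0)\in R(\alpha,\beta)$. Put $c=(\alpha+\beta)/2$ and $h=(\beta-\alpha)/2$. By (3), there is a real trigonometric polynomial $T$ of degree at most $d$ with

$$
\|T\|_E<1,\qquad|s_0-c|<\frac{h\,|T'(\theta_0)|}d.
$$

Choose $h'<h$ and $F$ so that

$$
|s-c|<\frac{h'\,|T'(\theta)|}d\qquad\text{for all }(\theta,s)\in F.
\tag{8}
$$

In particular, $|T'|$ is bounded away from zero on $F$. All estimates below are uniform over the packets located in $F$.

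*Step 1: the oscillation.* The function $\phi=\arccos T$ is smooth on $E$. It satisfies $|\phi'|\ge|T'|$ and $\min_E\sin\phi>0$. Given a packet located in $F$, let $j$ be an integer nearest to $(t-\lfloor cn\rfloor)/\phi'(\theta_J)$. By (8), $|j|d\le h'n+O(1)$. On $E$ define

$$
u_{J,t}(\theta)=e^{\mathrm i\lfloor cn\rfloor\theta}\Big(\cos j\phi(\theta)+\mathrm i\sin\phi(\theta_J)\,\frac{\sin j\phi(\theta)}{\sin\phi(\theta)}\Big).
$$

Both $\cos j\phi$ and $\sin j\phi/\sin\phi$ are polynomials in $T=\cos\phi$ of degree at most $|j|$. Hence $u_{J,t}$ is a trigonometric polynomial whose frequencies lie within $h'n+O(1)$ of $cn$. Moreover,

$$
\|u_{J,t}\|_E\le C_T\triangleq1+\frac1{\min_E\sin\phi}.
$$

For $\theta\in J$ we have $\sin\phi(\theta_J)/\sin\phi(\theta)=1+O(1/N)$, and Taylor's formula gives

$$
j\phi(\theta)=j\phi(\theta_J)+(t-\lfloor cn\rfloor)(\theta-\theta_J)+O\Big(\frac1N+\frac n{N^2}\Big).
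$$

After multiplying $u_{J,t}$ by a constant of modulus one, we therefore have

$$
u_{J,t}(\theta)=e^{\mathrm it\theta}+O(n^{-1/3}),\qquad\theta\in J.
\tag{9}
$$

*Step 2: the window.* Let $\chi_J$ be the Fejér mean of $\mathbf 1_J$ of order $N'=\lceil n^{5/6}\rceil$. The functions $\chi_J$ are nonnegative, and their sum over all $N$ arcs is one. Thus

$$
\sum_J\chi_J^2\le1.
\tag{10}
$$

For $l\ne0$, the $l$th Fourier coefficient of $\mathbf 1_J$ has modulus at most $1/(\pi|l|)$. By Parseval's identity,

$$
N\|\chi_J-\mathbf 1_J\|^2\le N\sum_{l\ne0}\frac{\min\{1,(l/N')^2\}}{\pi^2l^2}=O(N/N')=o(1).
$$

Together with (9) and the bound $C_T$, this gives

$$
\|e_{J,t}-\sqrt N\chi_Ju_{J,t}\|=o(1).
\tag{11}
$$

*Step 3: the weight.* Fix $\eta>0$. Since $S>0$ almost everywhere on $E$, and trigonometric polynomials are dense in $L^2(S\,d\lambda)$, we can approximate $\mathbf 1_E/\sqrt S$ by a trigonometric polynomial $q$ so that $\|1-\sqrt S\,q\|\le\eta$.

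Because $h'<h$, $N'=o(n)$, and $q$ is fixed, the product $q\chi_Ju_{J,t}$ lies in $\mathcal T_{a,b}$ for large $n$. We use $\sqrt{NS}\,q\chi_Ju_{J,t}$ to approximate the packet. By (11),

$$
\|(1-\Pi_{a,b})e_{J,t}\|^2\le o(1)+2C_T^2N\int_E\chi_J^2\,|1-\sqrt S\,q|^2\,d\lambda.
$$

For each $J$, at most $O(n/N)$ packets are located in $F$. Summing and using (10), we obtain the bound $o(n)+Cn\eta^2$, where $C$ does not depend on $\eta$. Since $\eta$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 1.* Put

$$
\Pi=\Pi_{-k,n},\qquad\Pi'=\Pi_{-m,0},\qquad V=\Pi(1-\Pi')\Pi.
$$

The range of $\Pi$ is the orthogonal sum of the range of $\Pi_{-k,0}$ and the span of the $n$ residuals $(1-\Pi_{-k,0})\sqrt S\,e^{\mathrm ij\theta}$, $0\le j<n$. Since $m\ge k$, the operator $1-\Pi'$ annihilates the first summand. The residuals have Gram matrix $\boldsymbol\Sigma_k$, and their images under $1-\Pi'$ have Gram matrix $\boldsymbol\Sigma_m$. The nonzero eigenvalues of $V$ are therefore the gains. In particular,

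$$
\sum_i\gamma_i^2=\|V\|_{\mathrm{HS}}^2,\qquad
\max_i\gamma_i=\max_{0\ne f\in\mathcal T_{-k,n}}\frac{\|(1-\Pi')\sqrt Sf\|^2}{\|\sqrt Sf\|^2},
\tag{12}
$$

where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm.

By Lemma 1(a), we need to show that $\|V\|_{\mathrm{HS}}^2/n$ tends to the right-hand side of (1). Since $k=O(n)$, it suffices to do so along subsequences on which $k/n$ has a limit $\kappa$. Let

$$
R=R(-\kappa,1),\qquad R'=R(-\kappa-\tau,0).
$$

Fix $\eta>0$. Choose finite unions of closed rectangles $F\subset R$ and $F'\subset R'$, possibly empty, with $|R\setminus F|\le\eta^2$ and $|R'\setminus F'|\le\eta^2$. Let $\Gamma$ and $\Gamma'$ project onto the spans of the packets located in $F$ and in $F'$. We have $\operatorname{tr}\Gamma=n|F|+o(n)$ and $\operatorname{tr}\Pi=n|R|+o(n)$. Lemma 2 then gives

$$
\|\Pi-\Gamma\|_{\mathrm{HS}}^2=\operatorname{tr}\Pi-\operatorname{tr}\Gamma+2\|(1-\Pi)\Gamma\|_{\mathrm{HS}}^2\le\eta^2n+o(n).
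$$

The same bound holds for $\Pi'-\Gamma'$. Replacing the three factors of $V$ one at a time, we obtain

$$
\|V-\Gamma(1-\Gamma')\Gamma\|_{\mathrm{HS}}\le(3\eta+o(1))\sqrt n.
\tag{13}
$$

The operator $\Gamma(1-\Gamma')\Gamma$ is the projection onto the span of the packets located in $F\setminus F'$, so its rank is $n|F\setminus F'|+o(n)$. Letting $n\to\infty$ and then $\eta\downarrow0$ gives

$$
\frac1n\sum_i\gamma_i^2\to|R\setminus R'|.
\tag{14}
$$

It remains to compute this area. Put $w_\pm=(w\pm1)/2\ge0$. At frequency $\theta$, the sections of $R$ and $R'$ are

$$
(-\kappa w_+-w_-,\ w_++\kappa w_-)\qquad\text{and}\qquad\big(-(\kappa+\tau)w_+,\ (\kappa+\tau)w_-\big).
$$

In both, the left endpoint is nonpositive and the right endpoint is nonnegative. The section of $R\setminus R'$ thus has length

$$
(w_+-\tau w_-)_++(w_--\tau w_+)_+,
$$

which does not depend on $\kappa$.

For $\tau\ge1$, the second term vanishes and the first equals $\frac12(1+\tau-(\tau-1)w)_+$. For $\tau\le1$, the first bracket is positive, and the identity $x_+=x+(-x)_+$ turns the sum into

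$$
(1-\tau)w+\tfrac12\big(1+\tau-(1-\tau)w\big)_+.
$$

Integrating over $E$ and using $\int_Ew\,d\lambda=1$ gives (1). ∎

**Remark 1.** By (13), $\|V-V^2\|_{\mathrm{HS}}^2=o(n)$. With (14), this shows that the empirical distribution of the gains converges to the distribution with mass $L^2$ at $1$ and mass $1-L^2$ at $0$. For $k=0$, the numbers $1-\gamma_i$ are the squared canonical correlations between the block and the preceding $m$ samples, padded with zeros if $m<n$. In almost every canonical direction, the early samples therefore reveal either nearly all of the noise or nearly none of it.

### B. No communication beyond the threshold

Theorem 1 leaves open whether $o(\sqrt n)$ nats can still be sent when $\tau>\tau^*$. To exclude this we must control every gain.

**Theorem 2.** Under the standing assumptions, suppose that $E\ne\mathbb T$ and $(m-k)/n\to\tau>\tau^*$. Then, for every $\delta>0$ and $\epsilon<\frac12$,

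$$
K_n(\delta,\epsilon)=0\qquad\text{for all sufficiently large }n.
$$

The proof uses the Green function

$$
G(z)=\int\ln|z-\zeta|\,d\nu(\zeta)-\ln\operatorname{cap}E.
$$

For $E\ne\mathbb T$, it is continuous on $\mathbb C$, zero on $E$, and positive and harmonic off $E$. We recall three facts, in which $p$ denotes any algebraic polynomial of degree at most $d$.

1. The Bernstein–Walsh inequality [13, Section 5.5] states that $|p(z)|\le\|p\|_E\,e^{dG(z)}$.
2. The Fekete polynomial $Q_m$ has degree $m$ and all its zeros in $E$. It satisfies $|Q_m(z)|\ge\|Q_m\|_E\,e^{mG(z)-o(m)}$ uniformly on compact subsets of $\mathbb C\setminus E$ [13, Section 5.5].
3. Since $S>0$ almost everywhere on $E$, the Erdős–Turán criterion gives $\|p\|_E\le e^{o(d)}\|\sqrt S\,p\|$ uniformly in $p$ [18, Theorems 3.2.3 and 4.1.1].

We also need the following estimate.

**Lemma 3.** If $E\ne\mathbb T$ and $\tau>\tau^*$, there exist $r>1$ and $c_0>0$ such that

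$$
(\tau-1)G(z)-\tau\ln r\ge c_0\qquad\text{for }|z|=r.
$$

*Proof.* The hypothesis implies $\tau/(\tau-1)<(1+w_*)/2$. By compactness of $\mathbb T$, it suffices to show, for each $z_0\in\mathbb T$, that

$$
\liminf_{z\to z_0,\ |z|>1}\frac{G(z)}{\ln|z|}\ge\frac{1+w_*}2.
\tag{15}
$$

If $z_0\notin E$, then $G(z_0)>0$ and the ratio tends to infinity.

Let $z_0\in E^\circ$. For $|z|>1$, differentiation along the radius gives

$$
\frac{\partial G}{\partial\ln|z|}=\frac12+\frac12\int_E\frac{|z|^2-1}{|z-\zeta|^2}\,w(\zeta)\,d\lambda(\zeta).
$$

The integral is a Poisson integral, so it tends to $w(z_0)$ as $z\to z_0$. Integrating outward from $z/|z|\in E$, where $G$ vanishes, gives (15).

Finally, let $z_0$ be an endpoint of an arc of $E$. Use the local coordinate $\xi=\pm\mathrm i\ln(z/z_0)$, with the sign chosen so that $E$ corresponds to $\xi\le0$. As a function of $\sqrt\xi$, the Green function is positive and harmonic in a right half-disc and vanishes on its diameter. Schwarz reflection and Hopf's lemma give $c_1>0$ such that, near $z_0$,

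$$
G(z)\ge c_1\operatorname{Re}\sqrt\xi\ge\frac{c_1|\operatorname{Im}\xi|}{2\sqrt{|\xi|}}=\frac{c_1\ln|z|}{2\sqrt{|\xi|}}\qquad(|z|>1).
$$

The ratio in (15) again tends to infinity. ∎

*Proof of Theorem 2.* Take $r$ and $c_0$ from Lemma 3, and let $n$ be large enough that $m\ge k$. Regard $f\in\mathcal T_{-k,n}$ as a Laurent polynomial in $z$. We approximate it by the classical method of interpolation at Fekete points. Divide the polynomial $z^mf$ by $Q_m$:

$$
z^mf=Q_mH+U,\qquad\deg U<m.
$$

Then $z^{-m}U\in\mathcal T_{-m,0}$. The function $U/Q_m$ is analytic for $|z|>1$ and vanishes at infinity, so

$$
H(\zeta)=\frac1{2\pi\mathrm i}\oint_{|z|=r}\frac{z^mf(z)}{Q_m(z)}\,\frac{dz}{z-\zeta},\qquad\zeta\in E.
$$

Fact 1, applied to $z^kf$, gives $|z^mf(z)|\le\|f\|_E\,r^{m-k}e^{(n+k)G(z)}$ on $|z|=r$. By Fact 2 and Lemma 3,

$$
\begin{aligned}
\|f-z^{-m}U\|_E&=\|Q_mH\|_E\\
&\le\frac r{r-1}\,\|f\|_E\max_{|z|=r}e^{(m-k)\ln r-(m-k-n)G(z)+o(n)}\\
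&\le\|f\|_E\,e^{-c_0n+o(n)}.
\end{aligned}
$$

Since $S$ is integrable, Fact 3 applied to $z^kf$ now gives, uniformly in $f$,

$$
\|(1-\Pi_{-m,0})\sqrt Sf\|\le\|\sqrt S\,(f-z^{-m}U)\|\le e^{-c_0n+o(n)}\|\sqrt Sf\|.
$$

By (12), $\max_i\gamma_i\le e^{-2c_0n+o(n)}$. Lemma 1(b) completes the proof. ∎

## IV. Head Start for the Receiver

When the receiver is ahead, a spectral gap works in favor of the sender.

**Theorem 3.** Under the standing assumptions, suppose that $E\ne\mathbb T$ and $k>m$ for every $n$. Then

$$
\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac{K_n(\delta,\epsilon)}{n(k-m)}=\ln\frac1{\operatorname{cap}E}>0,
$$

and the same holds with $\limsup$ in place of $\liminf$. In particular, a lead of one sample gives a covert capacity of $\ln(1/\operatorname{cap}E)$ nats per channel use, for every $\delta>0$.

*Proof.* Let $\sigma_j^2$ be the variance of the error in predicting one noise sample from the $j$ preceding ones. Under our assumption on $S$, we have $\sigma_j^{1/j}\to\operatorname{cap}E$ by [12, Theorem 3.1], which extends a theorem of Rosenblatt [11]. Hence $\ln\sigma_j=j\ln\operatorname{cap}E+o(n)$ uniformly over $0\le j\le n+k$.

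Successive conditioning gives $\det\boldsymbol\Sigma_j=\prod_{i=0}^{n-1}\sigma_{j+i}^2$. Therefore

$$
\frac12\sum_i\ln\gamma_i
=\sum_{i=0}^{n-1}\ln\frac{\sigma_{m+i}}{\sigma_{k+i}}
=\sum_{j=m}^{k-1}\ln\frac{\sigma_j}{\sigma_{j+n}}
=(k-m)\Big(n\ln\frac1{\operatorname{cap}E}+o(n)\Big).
$$

The theorem follows from Lemma 1(c). ∎

**Remark 2.** A real stationary Gaussian process is reversible, so all three theorems also hold when both observers take their extra samples after the block. If the eavesdropper alone takes further samples after the block, in addition to its head start, then (1) remains an upper bound on $L^2$ and Theorem 2 remains valid, by data processing.

## V. Future Work

We have not determined the growth of $K_n$ at $\tau=\tau^*$, nor the exact constant for an eavesdropper who listens on both sides of the block.

Theorems 2 and 3 need an exact spectral gap. Adding white noise of any fixed positive variance makes $E=\mathbb T$, and Theorem 1 then gives $L=1$. It would be useful to describe the transition between these regimes when the noise floor decreases with $n$.

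Finally, a spectrum with no gap can still satisfy $\int\ln S\,d\lambda=-\infty$. By the Kolmogorov–Szegő theorem, an infinite head start then reveals the noise exactly, whereas by Theorem 1 no head start of order $n$ lowers $L$. The superlinear scale at which the eavesdropper begins to gain remains to be found.
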